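# Training on Disconnected Manifolds: no rest in the no GAN's land

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Adversarial Network with a Gaussian latent distribution must produce spurious samples whenever it covers several disconnected modes. We show that these samples also destroy the equilibria of the game. For every generator whose first layer is affine, the discriminator is constant on generated samples at any local Nash equilibrium. For the original GAN with a continuous discriminator, the generator at equilibrium therefore either misses the data altogether, or reproduces one connected component exactly and drops all the others. For Wasserstein GANs, and any objective minimized only by the target, no equilibrium on disconnected data has full recall. We also prove a quantitative version, independent of the dimension and the architecture: an $\varepsilon$-approximate equilibrium inflates the off-manifold mass by a factor $(\log 1/\varepsilon)^{1/2-o(1)}$, and the exponent $1/2$ is optimal.

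## 1. Introduction

GANs (Goodfellow et al., 2014) are trained as a game between a generator and a discriminator, and training is usually described as the search for a local Nash equilibrium. When the data lie on disconnected manifolds, no continuous generator can match them. Tanielian et al. (2020) quantified the mismatch: an $L$-Lipschitz generator that covers two modes at distance $D$ sends a mass of order $D/L$ outside the data. They called the corresponding latent region the *no GAN's land*. A remark left as a comment in the arXiv source of their paper suspects this region of destabilizing training, through the variance of the gradients. This raises a basic question: *can a generator that covers several modes be at equilibrium at all?*

Consider a one-dimensional example. The target is uniform on $\{-1,1\}$, and the generator clips $wz+b$ to $[-1,1]$, with $|w|\le L$. The choice $(w,b)=(L,0)$ has the best precision among balanced generators, and the distance to $\{-1,1\}$ is an optimal Wasserstein critic for it. Against this critic, the generator's loss is a tent function convolved with a Gaussian, so it is strictly *maximal* at $b=0$. The generator gains by pushing its no GAN's land into the tail of the latent distribution, that is, by giving up a mode. No gradient noise is needed.

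One might expect a deep generator, with its non-convex loss, to have other places to settle. We prove that it has none. In the scale and the bias of the first layer, the loss solves the heat equation, whatever the other layers and the discriminator are. It therefore obeys a maximum principle.

Our contributions are as follows.

- We prove that a generator is a local minimizer of its loss only if the discriminator is constant on its samples (Theorem 1).
- We deduce that no equilibrium on disconnected data has full recall (Theorem 2), and that an equilibrium of the original GAN learns at most one component (Theorem 3).
- We bound the precision of approximate equilibria (Theorem 4) and show that the exponent is sharp (Proposition 1).
- We show that gradient training with weight decay and a slow discriminator can only converge to a constant generator, from almost every initialization (Theorem 5).
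- We show that the latent distribution is responsible: with a uniform one, equilibria with full recall exist (Proposition 2).

## 2. Related work

**Limits of connected generators.** After Khayatkhoei et al. (2018) and Tanielian et al. (2020), the cost of connectedness was studied by Salmona et al. (2022) and by Issenhuth et al. (2023), who used the multi-bubble theorem of Milman and Neeman (2022). Tam et al. (2026) give lower bounds on the gradient of the generator. These results describe what a generator can represent, while ours describe where training can stop.

**Equilibria of GANs.** The *global* best response to a fixed discriminator is well known to be a point mass (Metz et al., 2017). Local equilibria in parameter space are much less understood. Kodali et al. (2017) proposed bad local equilibria as the cause of mode collapse, and Unterthiner et al. (2018) designed an objective to avoid them in function space. Arora et al. (2017) construct approximate equilibria with large generators. Berard et al. (2020) observed that trained generators tend to sit at saddle points of their loss.

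The closest work is that of Farnia and Ozdaglar (2020), who prove that equilibria can fail to exist in examples with Gaussian data and norm-constrained linear generators. To our knowledge, no earlier result describes the local equilibria of arbitrary deep generators on arbitrary data.

**Training dynamics.** The local convergence theorems of Nagarajan and Kolter (2017) and Mescheder et al. (2018) assume that the generator matches the target. As Khayatkhoei et al. (2018) noted, this assumption fails on disconnected data. A fast discriminator (Heusel et al., 2017) can stabilize points that are not Nash equilibria (Jin et al., 2020; Fiez and Ratliff, 2021).

**Tools.** The heat equation for Gaussian averages is classical (Price, 1958), and the associated martingale is the Gaussian case of stochastic localization (Eldan, 2013). Panigrahy et al. (2018) used a maximum principle to exclude local minima in certain two-layer regression problems. The proof of Theorem 4 borrows the use of squared polynomials from the classical moment problem (Szegő, 1975). It is also guided by the link between Gaussian surface area and polynomial degree found by Klivans et al. (2008).

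## 3. Our approach

We first prove a maximum principle for the generator. We then apply it to exact equilibria, to approximate equilibria, and to gradient training.

### 3.1 Notations

The target $\mu_\star$ is a probability measure on a Euclidean space. The generator $G_\theta$, $\theta\in\Theta$, maps a latent variable $Z\in\mathbb R^d$ to a sample with law $\mu_\theta$. We write $S_\mu$ for the support of $\mu$ and $\|W\|$ for the Frobenius norm. Precision and recall are
$$\bar\alpha=\mu_\theta(S_{\mu_\star}),\qquad \bar\beta=\mu_\star(S_{\mu_\theta}).$$

**Assumption 1.** $Z$ has the standard Gaussian law $\gamma$.

**Assumption 2.** $G_\theta(z)=H_\omega(Wz+b)$, where $\theta=(\omega,W,b)$ and $H_\omega$ is continuous. If $\theta\in\Theta$, then $(\omega,\sigma W,b+Wm)\in\Theta$ for all $\sigma\in[0,1]$ and $m\in\mathbb R^d$.

The new parameter defines the generator $z\mapsto G_\theta(\sigma z+m)$, which we call a *zoom* of $G_\theta$. Assumption 2 allows any depth, width and activation. It also allows upper bounds on the norms of the weight matrices or on the Lipschitz constant of $G_\theta$. Under these two assumptions, $S_{\mu_\theta}$ is the closure of the range of $G_\theta$, so it is connected.

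**Assumption 3.** $S_{\mu_\star}$ is the union of two non-empty sets $S_0,S_1$ at distance at least $D>0$.

Each of these sets may contain many modes.

The discriminator acts on the generator through a Borel *score* $f$, and the generator minimizes
$$\ell(\theta,f)=\mathbb E\,f(G_\theta(Z)).$$
In a Wasserstein GAN (Arjovsky et al., 2017), $f$ is the critic, signed so that fake samples score high. In the original GAN, the discriminator $Q$ takes values in $[0,1]$, and $f=\log(1-Q)$ or $f=-\log Q$.

**Definition 1.** A pair $(\theta,f)$ with $f\circ G_\theta\in L^1(\gamma)$ is a *local Nash equilibrium* if $\theta$ is a local minimizer of $\ell(\cdot,f)$ on $\Theta$, and the discriminator maximizes its own objective over its class.

When the class is convex and the objective concave, the second condition is no stronger than local maximality. For a class of neural networks it is stronger, and we indicate below what remains true without it.

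### 3.2 A maximum principle for generators

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $f\circ G_\theta\in L^1(\gamma)$. If $\theta$ is a local minimizer of $\ell(\cdot,f)$, then $f$ is constant $\mu_\theta$-almost everywhere.*

*More precisely, suppose that $f$ is not constant $\mu_\theta$-almost everywhere. Then there is a continuous path of zooms which starts arbitrarily close to $\theta$, has loss strictly below $\ell(\theta,f)$ throughout, and ends at a constant generator.*

The proof is in Appendix A. A Gaussian is a mixture of slightly narrower, slightly shifted Gaussians, so the loss of a generator is an average of the losses of its zooms. An average can be a minimum only if the averaged values are equal.

The theorem assumes nothing about how $f$ was obtained. As soon as the discriminator ranks some generated samples above others, no barrier in the loss separates the generator from total collapse.

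### 3.3 Equilibria on disconnected manifolds

Consider first a discriminator that maximizes $\int f\,d\mu_\theta-\mathcal R(f)$ over a class $\mathcal F$ of continuous functions. The functional $\mathcal R$ may depend on $\mu_\star$, but not on $\theta$. Define
$$\mathcal D(\mu)=\sup_{f\in\mathcal F\cap L^1(\mu)}\Big\{\int f\,d\mu-\mathcal R(f)\Big\}.$$
This covers Wasserstein, kernel and $f$-divergence objectives, with penalties on the discriminator's weights or on its gradient at real samples.

**Theorem 2** (No equilibrium with full recall). *Under Assumptions 1 and 2, every local Nash equilibrium satisfies*
$$\mathcal D(\mu_\theta)\le\mathcal D(\nu)\quad\text{for every probability measure }\nu\text{ on }S_{\mu_\theta}.$$
*Suppose that $\mu_\star$ is the unique minimizer of $\mathcal D$. Then every local Nash equilibrium with $\bar\beta=1$ has $\mu_\theta=\mu_\star$. Under Assumption 3, no such equilibrium exists.*

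The proof is in Appendix B. The first statement says that no rejection sampling scheme can improve the objective at an equilibrium. So if the Jacobian-based truncation of Tanielian et al. (2020) lowers $\mathcal D$, the generator was not at equilibrium.

Small discriminators are enough for non-existence. Suppose that a slab separates $S_0$ from $S_1$ and that $\mathcal R(f)=\int f\,d\mu_\star$. Three ReLU units form a tent which is positive inside the slab and zero elsewhere. If $\mathcal F$ contains this tent, then $\mathcal D(\mu_\theta)>0=\mathcal D(\mu_\star)$ for every generator with full recall.

If a neural discriminator is only locally optimal, Theorem 1 still applies. With full recall, it forces the discriminator to give the same score to all real and all generated samples.

For the original GAN, no assumption on the recall is needed. Here $Q$ maximizes $\int\log Q\,d\mu_\star+\int\log(1-Q)\,d\mu_\theta$ over Borel functions.

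**Theorem 3** (Equilibria of the original GAN). *Under Assumptions 1 and 2, every local Nash equilibrium satisfies one of the following.*

*(a) $\mu_\theta$ and $\mu_\star$ are mutually singular.*

*(b) $\mu_\theta=\mu_\star(\,\cdot\mid S)$, where $S$ is contained in one connected component of $S_{\mu_\star}$.*

*If $Q$ is continuous, then the two supports are disjoint in case (a), and $S$ can be taken to be the whole component in case (b).*

The proof is in Appendix C. With a continuous discriminator, the precision at equilibrium is thus $0$ or $1$. On connected data, an equilibrium that touches the data is exact. On $M$ components of equal mass, it has recall exactly $1/M$.

Conversely, suppose that a generator reproduces a component at distance $D$ from the others. An optimal $Q$ can be chosen constant on the $D/2$-neighborhood of that component. No perturbation whose outputs stay in this neighborhood then changes the loss.

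The proof also applies to each member of a mixture of $k$ generators with separate parameters. At equilibrium, each member is singular to the data or confined to one component. Mixtures such as that of Khayatkhoei et al. (2018) therefore need $k\ge M$.

### 3.4 Approximate equilibria cost precision

The no GAN's land shrinks as $L$ grows, so the gain in Theorem 1 might become a negligible fraction of the loss. It might also vanish in high dimension. The next theorem excludes both possibilities for generators of nearly optimal precision.

An *$r$-perturbation* replaces $(W,b)$ by $(W',b')$ with $\|W'-W\|+|b'-b|\le r\|W\|$.

**Theorem 4.** *There is a universal constant $C$ with the following property. Let Assumptions 1–3 hold, let $G_\theta$ be $L$-Lipschitz, and suppose that $\mu_\theta(S_0),\mu_\theta(S_1)\ge1/4$. Let the score satisfy*
$$f\ \ge\ f_\star:=\min\{\operatorname{dist}(\cdot,S_{\mu_\star}),\,D/2\}.$$
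*Suppose that $\ell=\ell(\theta,f)$ satisfies $\ell\le D/640$ and $\ell\le KD^2/L$ for some $K\ge2$. Then, for every $r\in(0,1]$, some zoom is an $r$-perturbation and has loss at most*
$$\Big(1-(r/K)^{CK^2\log^2K}\Big)\,\ell .$$

The assumption on $f$ is natural for Wasserstein GANs. If projecting generated samples to their nearest data point gives $\mu_\star$, then $\operatorname{dist}(\cdot,S_{\mu_\star})$ is an optimal critic.

To read the theorem in terms of precision, take $f=f_\star$, so that $\ell\le(1-\bar\alpha)D/2$. Fix $r$, and suppose that no $r$-perturbation gains a fraction $\varepsilon$ of the loss. Then, as $\varepsilon\to0$,
$$1-\bar\alpha\ \ge\ \min\Big\{\frac1{320},\ \frac DL\Big(\log\frac1\varepsilon\Big)^{1/2-o(1)}\Big\}.\tag{1}$$
The factor $D/L$ is the price of covering both $S_0$ and $S_1$, found by Tanielian et al. (2020). The other factor is the price of being close to equilibrium.

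The proof is in Appendix D. At scale $1/K$, Gaussian isoperimetry makes the score much larger near the frontier between $S_0$ and $S_1$ than on average. A polynomial of degree about $K^2$ detects this excess. Low-degree information survives Gaussian smoothing, so a small zoom can exploit it.

### 3.5 Gradient training

Weight decay is one way to keep the Lipschitz constant finite. It turns every non-constant stationary generator into a strict saddle, whatever the data.

Let $\Theta$ be a Euclidean space and let the score depend on a finite-dimensional parameter $\psi$. Consider
$$\dot\theta=-\nabla_\theta\Big[\ell(\theta,f_\psi)+\frac\lambda2\|W\|^2+\operatorname{pen}(\omega)\Big],\qquad \dot\psi=\tau\,v(\theta,\psi),\tag{2}$$
where $\lambda>0$ and $\tau\ge0$ is the ratio of the learning rates. We assume that $f_\psi\circ G_\theta$ is always integrable, that $\ell$ and $\operatorname{pen}$ are $C^2$, and that the discriminator's update $v$ is $C^1$.

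**Theorem 5.** *Let Assumptions 1 and 2 hold. At every stationary point of (2) with $W\ne0$, the Hessian $\nabla_b^2\ell$ has an eigenvalue at most $-\lambda$.*

*Moreover, for every compact set $\mathcal K$ there is $\tau_0>0$ such that, if $\tau\le\tau_0$, the initial conditions from which (2) converges to a point of $\mathcal K$ with $W\neq0$ form a Lebesgue null set.*

The proof is in Appendix E.

## 4. Synthetic examples

Two explicit constructions show the limits of these results. Both are verified in Appendix F.

### 4.1 Striped latent spaces

A generator can come close to equilibrium by spreading its no GAN's land over many parallel stripes, placed at the nodes of a Gauss–Hermite quadrature.

**Proposition 1.** *Let $\mu_\star$ be uniform on $\{-D/2,D/2\}$, let $0<r\le1/8$, and let $n\ge5$ be odd. For all large $L$ there is an $L$-Lipschitz generator $H(Wz+b)$, symmetric between the two modes, such that for the score $f_\star$,*
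$$\ell\le\sqrt n\,D^2/L,\qquad 1-\bar\alpha\le\sqrt n\,D/L,$$
*and no $r$-perturbation lowers the loss by more than $4(8r)^n\ell$.*

Here $K=\sqrt n$. The power $K^2$ in Theorem 4 and the exponent $1/2$ in (1) therefore cannot be improved.

### 4.2 Uniform latent distributions

Gaussian and uniform latent distributions both have connected support, so both create a no GAN's land. Their equilibria are nevertheless different.

**Proposition 2.** *Let $Z$ be uniform on $[0,1]^d$ and let $\mu_\star$ have finite support. Consider the Wasserstein game between all $L$-Lipschitz generators, with the uniform distance, and all $1$-Lipschitz critics. For all large $L$, it has a local Nash equilibrium with $\bar\beta=1$ and $\bar\alpha=1-O(1/L)$.*

## 5. Conclusion

With a Gaussian latent distribution, a generator can be at equilibrium only if the discriminator is indifferent between its samples. For the original GAN on disconnected data, the only equilibria left are those that miss the data and those that collapse to one component. Approximate equilibria exist, but they have lower precision.

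Our results do not exclude convergence to a non-Nash point when the discriminator is fast. They do not cover normalizations of the first layer that cancel a zoom, such as batch normalization. We have not optimized the constant in Theorem 4, which is very large. Whether the equilibria of Proposition 2 make uniform latent distributions more stable in practice remains to be tested.

## A. Proof of Theorem 1

Write $F=f\circ G_\theta$ and $\ell=\mathbb EF(Z)$. Suppose that $F$ is not constant $\gamma$-almost everywhere. Define
$$U(t,m)=\mathbb E\,F(m+\sqrt{1-t}\,Z).$$
This is the loss of the zoom with first layer $(\sqrt{1-t}\,W,\ b+Wm)$.

For $0<t<1$, the density of $\mathcal N(m,(1-t)I)$ with respect to $\gamma$ is bounded. So are its derivatives in $(t,m)$, locally uniformly. Hence $U$ is finite and smooth on $(0,1)\times\mathbb R^d$, and
$$\partial_tU+\tfrac12\Delta_mU=0.\tag{3}$$

Let $B$ be a standard Brownian motion. The martingale $M_t=\mathbb E[F(B_1)\mid B_s,\,s\le t]$ is uniformly integrable and has a continuous version on $[0,1]$. It satisfies $M_0=\ell$ and $M_t=U(t,B_t)$ for $0<t<1$.

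**Nearby zooms with a smaller loss.** Fix $t_0\in(0,1)$, and suppose that $U\ge\ell$ on $(0,t_0]\times\{|m|\le t_0\}$. Let $T$ be the minimum of $t_0$ and the first time at which $|B_t|=t_0$. Then $M_T\ge\ell$, while $\mathbb EM_T=\ell$ by optional stopping. So $M_T=\ell$ almost surely.

With positive probability, $B$ stays in the ball until time $t_0$ and ends in any prescribed open subset of it. By continuity, $U(t_0,m)=\ell$ for all $|m|\le t_0$. Therefore
$$\zeta\longmapsto\int(F(y)-\ell)\,e^{-|y|^2/(2(1-t_0))}\,e^{\zeta\cdot y}\,dy$$
vanishes on a real ball. This function is entire on $\mathbb C^d$, because $F\in L^1(\gamma)$ and $t_0>0$. It thus vanishes identically.

At imaginary $\zeta$ it is the Fourier transform of an integrable function. So $F=\ell$ almost everywhere, a contradiction. Hence there are points $(t_1,m_1)$ arbitrarily close to $(0,0)$ with $t_1>0$ and $U(t_1,m_1)<\ell$.

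**The path.** Start a Brownian motion $B'$ from $m_1$ at time $t_1$. As above, $U(t,B'_t)$ is a continuous uniformly integrable martingale on $[t_1,1]$. If it reached $\ell$ almost surely, optional stopping would give $U(t_1,m_1)=\ell$.

So some trajectory has $U(t,B_t')<\ell$ for all $t\in[t_1,1]$. The first layers $(\sqrt{1-t}\,W,\ b+WB'_t)$ form the required path. ∎

## B. Proof of Theorem 2

By Theorem 1 and continuity, $f$ equals a constant $c$ on $S_{\mu_\theta}$. Let $\nu$ be a probability measure on this set. Then
$$\mathcal D(\nu)\ \ge\ \int f\,d\nu-\mathcal R(f)\ =\ c-\mathcal R(f)\ =\ \mathcal D(\mu_\theta),$$
where the last equality is the optimality of $f$.

If $\bar\beta=1$, we may take $\nu=\mu_\star$, and uniqueness of the minimizer gives $\mu_\theta=\mu_\star$. Under Assumption 3 this is impossible, since $S_{\mu_\theta}$ is connected. ∎

## C. Proof of Theorem 3

Let $\nu=\mu_\star+\mu_\theta$ and $a=d\mu_\star/d\nu$. The discriminator's objective is
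$$\int\big[a\log Q+(1-a)\log(1-Q)\big]\,d\nu.$$
The integrand has its unique maximum at $Q=a$, so $Q=a$ holds $\nu$-almost everywhere.

Both choices of score are injective functions of $Q$. By Theorem 1, there is a constant $c$ such that $S'=\{a=c\}$ has full $\mu_\theta$-measure. We have $c<1$, because $\mu_\theta(a=1)=0$. Outside $S'$, we have $a=1$ almost everywhere.

Suppose that $c=0$. Then $\mu_\star(S')=0$, which is case (a). A continuous $Q$ then equals $0$ on $S_{\mu_\theta}$ and $1$ on $S_{\mu_\star}$, so the supports are disjoint.

Suppose that $c>0$. On $S'$ we have $\mu_\star=c\nu$ and $\mu_\theta=(1-c)\nu$, so $\mu_\theta=\mu_\star(\,\cdot\mid S')$. The connected set $S_{\mu_\theta}$ is then contained in one component $\mathcal C$ of $S_{\mu_\star}$. This is case (b), with $S=S'\cap\mathcal C$.

If $Q$ is continuous, it takes only the values $c$ and $1$ on $S_{\mu_\star}$. It is therefore equal to $c$ on all of $\mathcal C$, and $\mu_\star(\mathcal C\setminus S)=0$. ∎

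## D. Proof of Theorem 4

Let $\Phi$ be the standard normal distribution function. Norms $\|\cdot\|_p$ are taken in $L^p(\gamma)$, and $A^\delta$ is the closed $\delta$-neighborhood of a set $A$. For $\rho\in(0,1)$, let
$$T_\rho g(x)=\mathbb E\,g\big(\rho x+\sqrt{1-\rho^2}\,Z\big).$$
These operators are self-adjoint, satisfy $T_\rho T_{\rho'}=T_{\rho\rho'}$, and multiply the Hermite component $g_k$ of degree $k$ by $\rho^k$. We use the following standard facts.

- **(F1)** $\gamma(A^\delta)\ge\Phi(\Phi^{-1}(\gamma(A))+\delta)$ (Borell, 1975; Sudakov and Tsirelson, 1978).
- **(F2)** If $0<\gamma(A)<1$, then $\Phi^{-1}(T_\rho\mathbf 1_A)$ is $(1-\rho^2)^{-1/2}$-Lipschitz (Bakry and Ledoux, 1996).
- **(F3)** A polynomial $P$ of degree at most $k$ satisfies $\|P\|_4\le3^{k/2}\|P\|_2$. A Lipschitz function $g$ satisfies $\int|\nabla g|^2d\gamma=\sum_kk\|g_k\|_2^2$ (Janson, 1997).
- **(F4)** A $1$-Lipschitz function of $Z$ exceeds its mean by $u>0$ with probability at most $e^{-u^2/2}$.

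Write $F=f\circ G_\theta\ge0$. Then $T_\rho F(x)$ is the loss of the zoom with first layer $(\sqrt{1-\rho^2}\,W,\ b+\rho Wx)$.

### D.1 The smoothed score is large near the frontier

Set
$$A=\{z:\operatorname{dist}(G_\theta(z),S_0)\le D/2\},\qquad \delta=\frac D{4L},\qquad s=\frac1{2560K},\qquad\rho_0=\sqrt{1-s^2}.$$
The set $A$ contains $G_\theta^{-1}(S_0)$ and avoids $G_\theta^{-1}(S_1)$, so $1/4\le\gamma(A)\le3/4$.

On $A^\delta\setminus A$, the distance from $G_\theta(z)$ to $S_0$ lies in $(D/2,3D/4]$, and its distance to $S_1$ is at least $D/4$. Hence $F\ge D/4$ there. In particular $\ell>0$.

Let $h=\Phi^{-1}(T_{\rho_0}\mathbf 1_A)$ and $V=\{|h|\le1\}$. Apply (F1) to the measure $\mathcal N(\rho_0x,s^2I)$, and use $\Phi'\ge1/20$ on $[-2,2]$. For $x\in V$, this gives
$$T_{\rho_0}F(x)\ \ge\ \frac D4\big[\Phi(h(x)+\delta/s)-\Phi(h(x))\big]\ \ge\ \frac D{80}\min\{1,\delta/s\}\ \ge\ 8\ell.\tag{4}$$
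The last step uses $\ell\le D/640$ and $\delta/s=640KD/L\ge640\ell/D$.

We next show that, for a universal constant $c\in(0,1)$,
$$\gamma(|h|\le0.9)\ge cs.\tag{5}$$
We have $\int\Phi(h)\,d\gamma=\gamma(A)\in[1/4,3/4]$ and $\Phi(-0.8)<0.22$. So both $\{h\le0.8\}$ and $\{h\ge-0.8\}$ have measure at least $0.03$. Replacing $h$ by $-h$ if necessary, assume that $\gamma(h<0)\le1/2$.

If $\gamma(h\le0.8)\ge0.6$, then $\gamma(0\le h\le0.8)\ge0.1$ and (5) holds. Otherwise, by (F1), enlarging $\{h\le0.8\}$ by $s/10$ adds measure at least $cs$. By (F2), the added points satisfy $0.8<h\le0.9$. This proves (5).

### D.2 A polynomial concentrated on the frontier

Let $u=(1-|h|)_+$. This function is $1/s$-Lipschitz and vanishes outside $V$. Put $a_0=1$ and $a_j=\int u^{2j}d\gamma$ for $j\ge1$. By (5), $a_j\ge cs\,100^{-j}$.

With $J=\lceil\log(1/(cs))\rceil$, we get $a_J\ge300^{-J}$. So some $j\in\{1,\dots,J\}$ satisfies $a_j\ge a_{j-1}/300$. The function $g=u^j/\sqrt{a_j}$ then has
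$$\|g\|_2=1,\qquad\int|\nabla g|^2d\gamma\le\frac{j^2a_{j-1}}{s^2a_j}\le\frac{300J^2}{s^2}.$$

Let $n=\lceil4800J^2/s^2\rceil$. Then $10^4\le n\le C_1K^2\log^2K$ for a universal $C_1$. Let $p$ be the orthogonal projection of $g$ on polynomials of degree at most $n$.

By (F3), $\|g-p\|_2\le1/4$, so $\|p\mathbf 1_V\|_2\ge3/4$. The non-negative polynomial $q=p^2$ has degree at most $2n$ and satisfies
$$\int q\,d\gamma\le1,\qquad\int_Vq\,d\gamma\ge\frac9{16},\qquad\|q\|_2\le3^n.\tag{6}$$

### D.3 The excess survives further smoothing

Set
$$\rho_1=r^2/n,\qquad\rho=\rho_0\rho_1,\qquad\Lambda=(3/\rho_1)^{2n}\ge9^n,\qquad \eta=\int\Big(1-\frac{T_\rho F}{\ell}\Big)_+d\gamma .$$
We claim that
$$\eta\ge2\Lambda^{-11}.\tag{7}$$

Let $Y$ have density $T_{\rho_0}F/\ell$ with respect to $\gamma$. Let $X=\rho_1Y+\sqrt{1-\rho_1^2}\,Z$, with $Z$ independent of $Y$. Then $X$ has density $T_\rho F/\ell$, so its total variation distance to $\gamma$ is $\eta$. On a larger probability space there is thus $X'\sim\gamma$ with $\mathbb P(X\ne X')=\eta$.

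Let $P$ be the polynomial of degree at most $2n$ with $T_{\rho_1}P=q$. By (6) and (F3),
$$\mathbb E[P(X)\mid Y]=q(Y),\qquad\mathbb EP(X')\le1,\qquad\|P\|_4\le3^n\rho_1^{-2n}\|q\|_2\le\Lambda .$$

Since $P$ is unbounded, we discard the values of $Y$ for which it is too large. Let
$$\Gamma=\{y:\ T_{\rho_1}(P^2)(y)\le\Lambda^8\},\qquad\eta'=\mathbb P(Y\notin\Gamma).$$
Given $Y=y$, the variable $P(X)$ is a polynomial in $Z$ of degree at most $2n$. For $y\notin\Gamma$, the Paley–Zygmund inequality and (F3) give
$$\mathbb P\big(P(X)^2\ge\Lambda^8/2\mid Y=y\big)\ \ge\ \tfrac14\,9^{-2n}\ \ge\ \frac1{4\Lambda^2}.$$
Markov's inequality gives $\mathbb P(P(X')^2\ge\Lambda^8/2)\le4\Lambda^{-12}$. Therefore
$$\eta'\le4\Lambda^2(4\Lambda^{-12}+\eta).\tag{8}$$

We now bound $I=\mathbb E[q(Y)\mathbf 1_\Gamma(Y)]=\mathbb E[P(X)\mathbf 1_\Gamma(Y)]$ from both sides. The variable $P(X)\mathbf 1_\Gamma(Y)-P(X')$ has $L^2$ norm at most $\Lambda^4+\Lambda$. It vanishes outside an event of probability at most $\eta+\eta'$. By the Cauchy–Schwarz inequality,
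$$I\le1+(\Lambda^4+\Lambda)\sqrt{\eta+\eta'}.$$

By (4), the density of $Y$ is at least $8$ on $V$. In particular $\gamma(V\setminus\Gamma)\le\eta'/8$. With (6), we obtain
$$I\ \ge\ 8\int_{V\cap\Gamma}q\,d\gamma\ \ge\ \frac92-8\|q\|_2\sqrt{\eta'/8}\ \ge\ \frac92-3\Lambda\sqrt{\eta'}.$$

The two bounds imply $7/2\le2\Lambda^4\sqrt{\eta+\eta'}$. Using (8),
$$3\le\Lambda^8(\eta+\eta')\le16\Lambda^{-2}+5\Lambda^{10}\eta.$$
Since $\Lambda\ge5$, this proves (7).

### D.4 Choosing a small zoom

The generator is not constant, so $W\neq0$. The function $x\mapsto|Wx|/\|W\|$ is $1$-Lipschitz and has Gaussian mean at most $1$. Let $\kappa=n/(2r)$. By (F4),
$$\gamma\big(|Wx|>\kappa\|W\|\big)\le e^{-n^2/(32r^2)}\le(3n/r^2)^{-22n}=\Lambda^{-11}.$$
The second inequality holds because $y/32\ge22\log(3y)$ for $y=n/r^2\ge10^4$.

The integrand defining $\eta$ is at most $1$. By (7), there is therefore a point $x$ with
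$$|Wx|\le\kappa\|W\|\qquad\text{and}\qquad T_\rho F(x)\le(1-\Lambda^{-11})\,\ell .$$
The corresponding zoom moves the first layer by at most $(\rho_1^2+\rho_1\kappa)\|W\|\le r\|W\|$.

Finally, $\Lambda^{-11}=(r^2/(3n))^{22n}$. Since $n\le C_1K^2\log^2K$ and $K\ge2$, this is at least $(r/K)^{CK^2\log^2K}$ for a universal $C$. ∎

## E. Proof of Theorem 5

The function $U$ of Appendix A is now $C^2$ near $(0,0)$, so (3) holds there by continuity. By the chain rule, it reads
$$\operatorname{tr}\big(W^\top\nabla_b^2\ell\;W\big)=\langle W,\nabla_W\ell\rangle .$$
At a stationary point, $\nabla_W\ell=-\lambda W$, so the right side is $-\lambda\|W\|^2$. If $W\ne0$, then $\nabla_b^2\ell$ has an eigenvalue at most $-\lambda$. The same holds for the full Hessian $\mathcal H$ in $\theta$ of the penalized loss, since $\nabla_b^2\ell$ is one of its diagonal blocks.

Let $\mathcal K'$ be the compact set of points of $\mathcal K$ where $\mathcal H$ has an eigenvalue at most $-\lambda$. For $\tau=0$, the Jacobian of the vector field (2) is block triangular with diagonal block $-\mathcal H$. It thus has an eigenvalue at least $\lambda$ on $\mathcal K'$. By continuity and compactness, it has an eigenvalue with positive real part on all of $\mathcal K'$ for every $\tau$ up to some $\tau_0>0$.

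We conclude as in Lee et al. (2019). The limit of a convergent trajectory is stationary. Consider a stationary point whose Jacobian has an eigenvalue with positive real part. The center-stable manifold theorem (Shub, 1987, Theorem III.7) gives it a neighborhood in which the points whose forward orbit never leaves lie on a $C^1$ submanifold of positive codimension.

Countably many such neighborhoods cover the stationary points in $\mathcal K'$. A trajectory converging to one of these points meets one of countably many null sets at an integer time. The flow maps are diffeomorphisms onto their images, so the corresponding initial conditions form a null set. ∎

## F. Proofs for the examples

### F.1 Proof of Proposition 1

**Quadrature.** Let $h_n$ be the Hermite polynomial of degree $n$, normalized in $L^2$ of the one-dimensional Gaussian. Let $x_j$ be its zeros, indexed so that $x_0=0$. The Gauss–Hermite weights are $p_j=h_n'(x_j)^{-2}$.

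The probability measure $\sum_jp_j\delta_{x_j}$ is symmetric and has the Gaussian moments up to degree $2n-1$. Its higher even moments are at most the Gaussian ones, by Markov's formula for the quadrature error (Szegő, 1975). For $n=2k+1$,
$$p_0=\frac{4^k}{n\binom{2k}k}\ge\frac1{\sqrt n}.$$

The function $y=h_ne^{-x^2/4}$ solves $y''+(n+\frac12-\frac{x^2}4)y=0$. Hence $y'^2+(n+\frac12-\frac{x^2}4)y^2$ is non-increasing on $[0,\infty)$. Evaluating it at the zeros gives $p_je^{x_j^2/2}\ge p_0$.

**The generator.** Let $W$ be a unit row vector, let $b=0$, and set
$$\delta_j=\frac D{2L}\cdot\frac{p_je^{x_j^2/2}}{p_0}\ \ge\ \frac D{2L}.$$
For large $L$, the intervals $[x_j-\delta_j,x_j+\delta_j]$ are disjoint. Let $H$ move linearly from one mode to the other on each of them, and be constant in between. Then $H$ is odd and $L$-Lipschitz, and $f_\star\circ H$ is a sum of tents with areas $D\delta_j/2$.

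As $L\to\infty$,
$$\ell\sim\frac{D^2}{4\sqrt{2\pi}\,p_0L},\qquad1-\bar\alpha\sim\frac D{\sqrt{2\pi}\,p_0L}.$$
This gives the first two bounds.

**Perturbations.** After an $r$-perturbation, $W'Z+b'$ has law $\mathcal N(m,\sigma^2)$ with $|m|\le r$ and $|\sigma-1|\le r$. Let $R(x)=\sum_kc_kx^k$ be the density of this law with respect to that of a standard normal variable $\xi$. As $L\to\infty$, the perturbed loss divided by $\ell$ converges to $\sum_jp_jR(x_j)$, uniformly in $(m,\sigma)$.

We have $R(x)=R(0)e^{ax^2+a'x}$, with $R(0)\le8/7$ and $|a|,|a'|\le2r$. Since $\mathbb ER(\xi)=1$, the properties of the moments give
$$\Big|\sum_jp_jR(x_j)-1\Big|\ \le\ \sum_{k\ge n}|c_{2k}|\,\mathbb E\xi^{2k}\ \le\ (8r)^n\sum_{k\ge0}|c_k|\,\mathbb E\Big|\frac\xi{\sqrt{8r}}\Big|^k .$$
The last sum is at most $\frac87\,\mathbb Ee^{\xi^2/4+|\xi|/4}<3.5$. The claim follows for large $L$. ∎

### F.2 Proof of Proposition 2

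Take a Euclidean minimum spanning tree of the modes. The closed ball whose diameter is a tree edge contains no other mode. Indeed, such a mode would be strictly closer to both endpoints than they are to each other, contradicting minimality. Consequently, the nearest mode to any point of an edge is one of its endpoints.

Choose a walk on the tree that visits every mode, with edge lengths $e_1,\dots,e_k$. Let $G$ depend only on $z_1$. It follows the walk at speed $L$ and pauses for a positive time at each visit to a mode, including the first and the last. For large $L$, the pauses can be chosen so that the mode nearest to $G(Z)$ has law $\mu_\star$. Then
$$\bar\beta=1,\qquad\bar\alpha=1-\sum_je_j/L.$$

Let $f=\operatorname{dist}(\cdot,S_{\mu_\star})$. Projection to the nearest mode is a coupling with cost $\mathbb Ef(G(Z))-\int f\,d\mu_\star$, so $f$ is an optimal critic. The generator's loss is $\sum_je_j^2/(4L)$.

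Now let $G'$ be $L$-Lipschitz and uniformly close to $G$. Fix a line of the cube parallel to the first axis. For each $j$, the restriction of $G'$ to this line crosses the bisecting hyperplane of the $j$-th edge. It does so near the midpoint of that edge, and near the time at which $G$ does.

At this crossing $f\ge e_j/2$, because all other modes are strictly farther than $e_j/2$ from the midpoint. Since $f\circ G'$ is non-negative and $L$-Lipschitz, it lies above a tent of area $e_j^2/(4L)$ centered at the crossing time.

The pauses ensure that these tents have disjoint supports inside $[0,1]$. Integrating over all such lines gives $\mathbb Ef(G'(Z))\ge\sum_je_j^2/(4L)$. So $G$ is a local minimizer of its loss. ∎
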